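# How many lags does the pathwise mean squared displacement need? Minimax rates for deterministic and random lags

Claude

*Autonomous unpublished manuscript*

**Abstract.** In single particle tracking, the diffusion exponent $\alpha$ is usually estimated from the pathwise mean squared displacement (MSD) at a few lags. Didier and Zhang obtained the limit law of this vector of statistics for Gaussian, stationary-increment processes whose spectrum is that of fractional Brownian motion times a bounded factor $1+O(|x|^{\delta_0})$. We determine how accurately any function of the vector can estimate $\alpha$, in the worst case over that class. Let $\alpha\in[a,b]\subset(0,2)$ and $\beta=\min(\delta_0,1+a)$. For a path of length $n$ and $m\ge4$ deterministic lags not exceeding $n/2$, the minimax error has order
$$(mn^{a})^{-1/(2a+1)}+n^{-\beta/(2\beta+1)}.$$
If the lags may be drawn at random, independently of the path, the order is
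$$(mn^{2a+1})^{-1/(4a+4)}+n^{-\beta/(2\beta+1)}.$$
Each formula has one exceptional value of $\delta_0$, where our bounds differ by a logarithmic factor. The second term is the minimax error for the whole path. Hence, when $\delta_0>a$, a deterministic design needs polynomially many lags to be rate-optimal, and four random lags give a better rate than any fixed number of deterministic ones.

## 1 Introduction

A particle tracking experiment records the successive positions $X(1),\dots,X(n)$ of a microscopic bead in a fluid. In viscoelastic media, such as mucus or the cytoplasm, the mean squared displacement of the bead typically follows a power law at long times,
$$\mu(t):=EX^2(t)\approx\theta t^\alpha .$$
The diffusion exponent $\alpha$ is one of the main rheological quantities extracted from the data. Because biological samples are heterogeneous, it often has to be estimated from a single path. The customary statistic is the pathwise MSD
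$$\bar\mu(h)=\frac1{n-h}\sum_{j=1}^{n-h}\big(X(j+h)-X(j)\big)^2 .$$
The analyst selects a set of lags $\Lambda=\{h_1,\dots,h_m\}$, forms
$$\bar\mu_\Lambda=\big(\bar\mu(h_1),\dots,\bar\mu(h_m)\big),\tag{1.1}$$
and regresses $\log\bar\mu(h_k)$ on $\log h_k$.

Didier and Zhang (2017) found the asymptotic distribution of (1.1), and of the regression slope, for fractional Gaussian processes that need not be self-similar. In their theory $m$ is fixed and the lags are fixed multiples of a growing $h$. For $\alpha<3/2$ the error of the slope has order $\sqrt{h/n}$. Their growth condition on $h$ keeps this above $n^{-1/18}$ when $\alpha=1/2$. In their simulations of fractional Brownian motion (fBm), two lags did about as well as more than a hundred consecutive ones. This raises the question of how much can be gained by moving the lags, adding lags, or replacing the regression by another function of (1.1).

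Work on this question has concerned particular estimators. Michalet (2010) optimized the number of fitted lags for Brownian motion with localization error. Kepten et al. (2015) and Lanoiselée et al. (2018) compared fitting windows for noisy fBm by simulation. Zhang et al. (2018) added a bias correction and generalized least squares to the framework of Didier and Zhang, still with fixed $m$. In time series analysis, Giraitis, Robinson and Surgailis (1999) showed that the related variance-type estimator of long memory has a large bias.

The known minimax theory, on the other hand, concerns the complete sample. Giraitis, Robinson and Samarov (1997) proved that the optimal error for the memory parameter is $n^{-\beta/(2\beta+1)}$ under spectral smoothness $\beta$ at the origin; see also Soulier (2009). Parametric models of noisy fBm are treated by Gloter and Hoffmann (2007) and Szymanski and Takabatake (2023). We know of no earlier lower bound that measures the loss caused by reducing the path to (1.1).

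Our main result (Theorem 3.1) gives the minimax error as a function of both $n$ and $m$. It holds over a uniform version of the class of Didier and Zhang, for lags up to $n/2$ chosen independently of the path. Suppose, for example, that $\alpha\in[1/2,b]$ and that the spectral factor is $1+O(x^2)$. With a fixed number of deterministic lags, the optimal error is $n^{-1/4}$. With four random lags it is $n^{-1/3}$. With the whole path it is $n^{-3/8}$, and reaching this rate takes of the order of $n^{1/4}$ lags.

The gain from randomization is analogous to that of Monte Carlo over deterministic quadrature (Bakhvalov 1959). Sparse and random designs also appear in Toeplitz covariance estimation (Eldar et al. 2020, Lawrence et al. 2020), where the restriction is on the coordinates observed. Here all coordinates enter, but only through $m$ quadratic forms. The main difficulty is to bound the total variation distance between laws of these forms when $m$ grows and the lags are arbitrary. We do so by an integration by parts that uses no normal approximation.

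Section 2 describes the model and the risks. Section 3 contains the results and the optimal estimators. The proofs are in the Appendix.

## 2 Preliminaries and assumptions

Fix $0<a<b<2$ and $\delta_0,C_0>0$, and put
$$\beta=\min(\delta_0,1+a).$$
Unless stated otherwise, the constants implicit in $\lesssim$ and $\asymp$ depend only on $a,b,\delta_0,C_0$, and $n$ exceeds a threshold depending only on these numbers. Integrals in $x$ without limits are over $[-\pi,\pi]$.

**Assumption (A).** $X$ is a centered Gaussian process with stationary increments, $X(0)=0$, and
$$\mu(t)=\theta\kappa_\alpha\int_{\mathbb R}|e^{itx}-1|^2\frac{|s(x)|^2}{|x|^{1+\alpha}}\,dx,\qquad \big||s(x)|^2-1\big|\le C_0\min(1,|x|^{\delta_0}).$$
Here $\theta>0$, $\alpha\in[a,b]$, $|s|$ is even, and $\kappa_\alpha$ is the constant for which $s\equiv1$ gives $\mu(t)=\theta|t|^\alpha$.

This is condition (A1) of Didier and Zhang (2017) with the constants held fixed. We write $\mathcal P$ for the resulting class.

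**Example 2.1.** FBm with Hurst index $\alpha/2$ has $s\equiv1$. The integrated fractional Ornstein–Uhlenbeck process with unit friction has $|s(x)|^2=(1+x^2)^{-1}$, so one can take $\delta_0=2$ and $C_0=1$.

**Assumption (L).** The lag set $\Lambda\subset\{1,\dots,\lfloor n/2\rfloor\}$ has at most $m$ elements. It is either deterministic, or random and independent of $X$.

**Definition 2.1.** Let
$$R^{\rm det}_n(m)=\inf_{\Lambda}\ \inf_{\hat\alpha}\ \sup_{X\in\mathcal P}E\big|\hat\alpha(\Lambda,\bar\mu_\Lambda)-\alpha\big|,$$
where $\Lambda$ ranges over deterministic sets satisfying (L), and $\hat\alpha$ over all measurable, possibly randomized, estimators. Define $R^{\rm ran}_n(m)$ in the same way, with the first infimum over the laws of random sets satisfying (L) and the expectation taken also over $\Lambda$. Let $R^{\rm all}_n$ be the minimax risk of estimators based on $X(1),\dots,X(n)$.

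Clearly $R_n^{\rm all}\le R_n^{\rm ran}(m)\le R_n^{\rm det}(m)$.

At integer times, the law of $X$ is determined by its *sampled density*, the even function $F$ on $[-\pi,\pi]$ such that
$$\mu(h)=\int|e^{ihx}-1|^2F(x)\,dx,\qquad h\in\mathbb Z .$$
For standard fBm this is $F_\alpha(x)=\kappa_\alpha\sum_{k\in\mathbb Z}|x+2\pi k|^{-1-\alpha}\asymp|x|^{-1-\alpha}$. The next proposition shows how aliasing caps the effective smoothness at $1+a$.

**Proposition 2.1.**

(i) *The sampled density of $X\in\mathcal P$ has the form*
$$F=\theta(F_\alpha+\rho),\qquad|\rho(x)|\lesssim|x|^{\beta-1-\alpha}.\tag{2.1}$$

(ii) *There is $c_0>0$ with the following property. If $\alpha\in[a,b]$, $\theta>0$, and $\rho$ is even with $|\rho(x)|\le c_0\max(1,|x|^{\delta_0-1-\alpha})$, then $\theta(F_\alpha+\rho)$ is the sampled density of a process in $\mathcal P$ with exponent $\alpha$.*

## 3 Minimax rates for MSD-based estimators of the diffusion exponent

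**Theorem 3.1.** *Under (A) and (L), the following hold uniformly in $m\ge4$.*

(i) *If $\delta_0\ne a$, then*
$$R_n^{\rm det}(m)\asymp(mn^a)^{-\frac1{2a+1}}+n^{-\frac\beta{2\beta+1}}.$$

(ii) *If $\delta_0\ne a+1/2$, then*
$$R_n^{\rm ran}(m)\asymp(mn^{2a+1})^{-\frac1{4a+4}}+n^{-\frac\beta{2\beta+1}}.$$

(iii) *For every $\delta_0$, $R_n^{\rm all}\asymp n^{-\beta/(2\beta+1)}$.*

*In the two excluded cases the lower bounds remain valid, and the upper bounds hold with an extra factor $\log n$.*

Part (iii) is the counterpart for $\mathcal P$ of the theorem of Giraitis, Robinson and Samarov (1997), and serves as a benchmark. The new statements are (i) and (ii).

The upper bounds are attained by explicit estimators, tuned to $a$ and $\delta_0$. Put
$$S(h)=-4\bar\mu(h)+5\bar\mu(2h)-\bar\mu(4h).$$
This combination annihilates constants, which is a known way to remove a noise offset (Lanoiselée et al. 2018). It also annihilates $h^2$. As with the second-order increments of Istas and Lang (1997), this removes the large fluctuations present for $\alpha\ge3/2$. Given a probability measure $\nu$ on the integers in $[H,3H]$, define
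$$\hat\alpha_\nu=\log_2\frac{\int S(2h)\,\nu(dh)}{\int S(h)\,\nu(dh)},\tag{3.1}$$
truncated to $[a,b]$, and equal to $a$ unless both integrals are positive. Each support point $h$ uses the four lags $h,2h,4h,8h$. For (i), $\nu$ is a triangular distribution on an arithmetic progression. For (ii), it is the empirical measure of $\lfloor m/4\rfloor$ draws from a triangular distribution.

**Corollary 3.1.** *Assume (A) and (L), and let $\lambda=\min(a,\delta_0)$.*

(i) *For fixed $m$, $\liminf_n n^{\lambda/(2\lambda+1)}R^{\rm det}_n(m)>0$. If $m\ge2$, $b<3/2$ and $\delta_0\neq a$, this rate is attained by the log-log regression slope, truncated to $[a,b]$, at lags $w_1h,\dots,w_mh$. Here the $w_k$ are fixed distinct positive integers and $h\asymp n^{1/(2\lambda+1)}$.*

(ii) *If $\delta_0>a$, then $R_n^{\rm det}(m_n)=O(R_n^{\rm all})$ if and only if $\liminf_n m_nn^{-(\beta-a)/(2\beta+1)}>0$.*

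(iii) *If $\delta_0<a+1/2$, then $R_n^{\rm ran}(4)=O(R_n^{\rm all})$. If $\delta_0>a+1/2$, then $R_n^{\rm ran}(m_n)=O(R_n^{\rm all})$ if and only if $\liminf_n m_nn^{-(2\beta-2a-1)/(2\beta+1)}>0$.*

Part (i) says exactly how far the rate of Didier and Zhang can be improved with a fixed number of deterministic lags. At $\alpha=a<3/2$, their lag condition (A2) requires $h\gg n^{4/(4+\lambda)}$, so their error $\sqrt{h/n}$ is of larger order than $n^{-\lambda/(8+2\lambda)}$. Shorter lags reduce it to $n^{-\lambda/(2\lambda+1)}$. No weighting, bias correction or nonlinear fit does better uniformly over $\mathcal P$.

**Table 1.** Orders of the error and of the number of lags.

| $(a,\delta_0)$ | $(1/2,\,3/4)$ | $(1/2,\,2)$ | $(1,\,2)$ |
|---|---|---|---|
| Regression under (A2) | $\gg n^{-1/18}$ | $\gg n^{-1/18}$ | $\gg n^{-1/10}$ |
| Fixed number of deterministic lags | $n^{-1/4}$ | $n^{-1/4}$ | $n^{-1/3}$ |
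| Four random lags | $n^{-3/10}$ | $n^{-1/3}$ | $n^{-3/8}$ |
| Whole path | $n^{-3/10}$ | $n^{-3/8}$ | $n^{-2/5}$ |
| Deterministic lags needed to match the path | $n^{1/10}$ | $n^{1/4}$ | $n^{1/5}$ |
| Random lags needed to match the path | $O(1)$ | $n^{1/4}$ | $n^{1/5}$ |

The same loss already occurs for exact fBm observed with correlated localization error.

**Corollary 3.2.** *Replace $\mathcal P$ by the class of sequences $X(j)=\sqrt\theta\,(B(j)+Z_j-Z_0)$. Here $B$ is a standard fBm with exponent $\alpha\in[a,b]$, and $Z$ is an independent, centered, stationary Gaussian sequence with unknown spectral density bounded by $C_0$. Then the three rates of Theorem 3.1 hold with $\beta=1+a$, with no exceptional case.*

**Remark 3.1.** The rates can be understood as follows. Changing $\alpha$ by $\epsilon\asymp\sqrt{H/n}$ only at time scales above $H$ cannot be detected, even from the whole path. The rest of the change moves $\mu(h)$ by about $\tau=\epsilon H^a$ at lags $h<H$.

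If the $m$ lags are known in advance, a bounded spectral perturbation can cancel this shift at all of them when $m\tau\lesssim1$. If they are not, Parseval's identity limits the perturbation to about $H^{-1/2}$ per lag. This hides the shift from $m$ readings when $\sqrt{mH}\,\tau\lesssim1$. The two conditions give the first terms in Theorem 3.1(i) and (ii).

**Remark 3.2.** These are worst-case results, and the least favorable spectra oscillate. They do not contradict the good performance of two lags for noiseless fBm.

## 4 Conclusion

Over the Gaussian class (A), and for lags up to $n/2$ chosen independently of the path, we have found the optimal error of MSD-based estimation for every number $m\ge4$ of lags. When $\delta_0>a$, a fixed number of deterministic lags loses a power of $n$, and drawing the lags at random recovers part or all of the loss. We have not determined the logarithmic factors at the two exceptional values of $\delta_0$. Lags selected from the data are not covered.

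# Appendix

## A Proofs for Section 2

**Proof of Proposition 2.1.** Folding the spectrum modulo $2\pi$ gives
$$\rho(x)=\kappa_\alpha\sum_k\big(|s(x+2\pi k)|^2-1\big)|x+2\pi k|^{-1-\alpha}.$$
Thus $|\rho(x)|\lesssim|x|^{\delta_0-1-\alpha}+1$, which implies (i).

For (ii), write $\rho=\rho'+\rho''$ with even functions satisfying $|\rho'|\le c_0|x|^{\delta_0-1-\alpha}$ and $|\rho''|\le c_0$. Define $\kappa_\alpha|x|^{-1-\alpha}(|s(x)|^2-1)$ to be $\rho'(x)$ for $|x|\le\pi$, $\rho''(2\pi-|x|)$ for $\pi<|x|\le2\pi$, and $0$ elsewhere. This function folds to $\rho$. For small $c_0$, the function $|s|^2$ is positive and satisfies (A). $\square$

## B Proofs for Section 3

The proofs use the auxiliary results stated in Appendix C.

### Upper bounds in Theorem 3.1

By scale invariance take $\theta=1$. All the choices of $H$ below satisfy $24H\le n/2$ for large $n$. By (2.1),
$$ES(h)=(2^\alpha-1)(4-2^\alpha)h^\alpha+\int P(hx)\rho(x)\,dx,$$
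where $P(y)=8\cos y-10\cos2y+2\cos4y=O(y^4)$. For $i=0,1$, define $\varepsilon_i$ by
$$\int S(2^ih)\,\nu(dh)=(1+\varepsilon_i)(2^\alpha-1)(4-2^\alpha)2^{i\alpha}\int h^\alpha\nu(dh).$$
Because of the truncation in (3.1), $|\hat\alpha_\nu-\alpha|\lesssim|\varepsilon_0|+|\varepsilon_1|$.

By Lemma C.1 and Minkowski's inequality, $\varepsilon_i$ has standard deviation $\lesssim\sqrt{H/n}$. The frequencies $|x|\le1/H$ contribute $\lesssim H^{-\beta}$ to its mean. Put $\gamma=\beta-a\le1$ and
$$\tilde\rho=H^{-\alpha}\rho\,1_{\{|x|>1/H\}},\qquad \Upsilon(h)=\int e^{ihx}\tilde\rho(x)\,dx.$$
Since $\alpha\ge a$, we have $|\tilde\rho(x)|\lesssim H^{-a}|x|^{\gamma-1}$. For fixed $\nu$,
$$E|\hat\alpha_\nu-\alpha|\lesssim\sqrt{H/n}+H^{-\beta}+\sum_{u\in\{1,2,4,8\}}\Big|\int\Upsilon(uh)\,\nu(dh)\Big|.\tag{B.1}$$

For integers $K,q\ge1$ and $H=Kq$, let $\nu_{K,q}$ give mass $(K-|j|)/K^2$ to $2H+jq$, $|j|<K$. Its characteristic function has modulus
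$$\frac{\sin^2(Hx/2)}{K^2\sin^2(qx/2)}.$$
This is at most $\pi^2/(Hx)^2$ on $(0,\pi/q]$. It has mean $1/K$ on each interval $[(2j-1)\pi/q,(2j+1)\pi/q]$, $j\ge1$, and on these intervals $x^{\gamma-1}$ varies by a bounded factor. Therefore
$$\Big|\int\Upsilon(uh)\,\nu_{K,q}(dh)\Big|\lesssim H^{-\beta}+\frac{H^{-a}}K\int_{1/H}^{10\pi}x^{\gamma-1}dx.\tag{B.2}$$

*Deterministic lags.* Take $\nu=\nu_{K,q}$ with
$$H_*=\max\{(n/m^2)^{\frac1{2a+1}},n^{\frac1{2\beta+1}}\},\qquad K=\min\{\lfloor(m+4)/8\rfloor,\lceil H_*\rceil\},\qquad q=\lceil H_*/K\rceil.$$
Then $H\asymp H_*$, and at most $4(2K-1)\le m$ lags are used. If $\gamma\neq0$, the right side of (B.2) is $\lesssim H^{-\beta}+H^{-a}/m\lesssim\sqrt{H/n}$. So the risk is $\lesssim\sqrt{H_*/n}$, which is the rate in (i). If $\gamma=0$, a factor $\log n$ is lost.

*Random lags.* Let $H=\lceil\max\{(n/m)^{1/(2a+2)},n^{1/(2\beta+1)}\}\rceil$. Let $\nu$ be the empirical measure of $\lfloor m/4\rfloor$ independent draws from $\nu_{H,1}$. By (B.2), the mean of $\int\Upsilon(uh)\nu(dh)$ is $O(H^{-\beta})$ for every $\gamma\le1$. The atoms of $\nu_{H,1}$ are at most $1/H$, so by Bessel's inequality the variance is
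$$\lesssim\frac1{mH}\int\tilde\rho^{\,2}\,dx\lesssim\frac{H^{-2a-1}}m\int_{1/H}^\pi x^{2\gamma-2}dx .$$
If $\gamma\ne1/2$, this is $\lesssim H^{-2a-1}/m+H^{-2\beta}\lesssim H/n$. If $\gamma=1/2$, a logarithm is lost. Averaging (B.1) over $\nu$ gives the upper bound in (ii).

At least one of the two cases is nonexceptional. Taking $m=n$ in it gives the upper bound in (iii). $\square$

### Lower bounds in Theorem 3.1

We use Le Cam's inequality. Suppose two priors on $\mathcal P$ have exponents $a$ and $a+\epsilon$, and the resulting laws of the observation are at total variation distance at most $1/2$. Then the minimax risk is at least $\epsilon/4$.

Throughout, we put
$$\epsilon=c\sqrt{H/n},\qquad\tau=\epsilon H^a,$$
where $c>0$ is a small constant chosen last. Implicit constants do not depend on $c$. We take $D,L,\theta_1$ from Lemma C.2, and $\rho_r,\iota_k,d,c_1,p,\psi$ as defined in Appendix C. In each case below, $\epsilon\log H\to0$ uniformly in $m$. Hence $a+\epsilon\le b$ and $\theta_1\ge1/2$ for large $n$.

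*The whole path.* Let $H=\lfloor n^{1/(2\beta+1)}\rfloor$, so that $\epsilon H^\beta\le c$. By Lemma C.2(ii) and Proposition 2.1(ii), $F_a+\rho_D$ is at least $F_a/2$ and corresponds to a process in $\mathcal P$ with exponent $a$. By Lemma C.2(iii), the law of its path is within $O(c)$ of the law under $\theta_1F_{a+\epsilon}$. This proves (iii) and gives the second terms in (i) and (ii).

If $m>n^{1/(2a+3)}$, the first terms in (i) and (ii) are at most $n^{-(a+1)/(2a+3)}\le n^{-\beta/(2\beta+1)}$, and we are done. So assume $m\le n^{1/(2a+3)}$. Adding lags if necessary, assume also that $|\Lambda|=m$.

*Deterministic lags.* Let $H=\lfloor(n/m^2)^{1/(2a+1)}\rfloor$. Then $H\ge\lfloor n^{1/(2a+3)}\rfloor$, and (C.2) holds. Let $g$ have $m$ independent coordinates with density $p$, and put
$$\rho^g=\frac{c_1}m\sum_{k=1}^m g_k\rho_{\iota_k}.$$
The two priors are the random sampled densities
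$$F_a+\rho_d+\rho^g\qquad\text{and}\qquad\theta_1F_{a+\epsilon}+\rho^g .$$
Since $\|\rho_d\|_\infty\lesssim m\tau\le c$, Proposition 2.1(ii) shows that both are supported on $\mathcal P$, with exponents $a$ and $a+\epsilon$.

Compare each with $F_a+\rho_D+\rho^g$. For the second prior the distance is $O(c)$, by Lemma C.2(iii) applied for each $g$. For the first, apply Proposition C.1 with $\rho_*=0$ and with $v_k$ equal to $m/c_1$ times the $k$th unit vector. Then $\|G\|_{\rm op}\lesssim m^2\sum_k\psi''(g_k)$, so $\Gamma\lesssim m^3$. The distance between the laws of $\bar\mu_\Lambda$ is therefore
$$\lesssim H^{-a}+m\tau\big(1+m\sqrt{H/n}\big)\lesssim H^{-a}+c.$$
Le Cam's inequality gives $R_n^{\rm det}(m)\gtrsim\sqrt{H/n}\asymp(mn^a)^{-1/(2a+1)}$.

*Random lags.* Now the priors may not depend on $\Lambda$. For $J\ge2$, let $x_j=\pi(j-\frac12)/J$, $1\le j\le J$. For $g\in\mathbb R^J$ put
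$$\rho^{g,J}(x)=-\frac{c_1}{2\pi J}\sum_{j=1}^Jg_j\sum_{h=1}^{J-1}\Big(1-\frac hJ\Big)\cos(hx_j)\cos(hx).$$
For $1\le h,h'<J$ we have $\sum_j\cos(hx_j)=0$ and $\sum_j\cos(hx_j)\cos(h'x_j)=\frac J2 1_{\{h=h'\}}$. The functions
$$\frac1J\Big\{1+2\sum_{h=1}^{J-1}\Big(1-\frac hJ\Big)\cos(hx_j)\cos(hx)\Big\},\qquad 1\le j\le J,$$
therefore sum to one. They are nonnegative by positivity of the Fejér kernel. Hence $\|\rho^{g,J}\|_\infty\le c_1$ for $g\in[-1,1]^J$.

For an offset $r$ supported in $|h|\le J/2$, define
$$v^J[r]_j=\frac2{c_1}\sum_{1\le h\le J/2}\frac{r(h)}{1-h/J}\cos(hx_j).$$
By orthogonality,
$$\rho^{v^J[r],J}=\rho_r,\qquad|v^J[r]|^2\lesssim J\|r\|_2^2 .\tag{B.3}$$

Let $H=\lfloor(n/m)^{1/(2a+2)}\rfloor$. Then $H\ge\lfloor n^{1/(2a+3)}\rfloor$, (C.2) holds, and $\tau\sqrt{mH}\le c$. Let $g'\in\mathbb R^{2H}$ and $g\in\mathbb R^n$ have independent coordinates with density $p$, and put $\varrho=\rho^{g',2H}+\rho^{g,n}$. The priors are the first and last members of the list
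$$F_a+\varrho,\qquad F_a+\rho_d+\varrho,\qquad F_a+\rho_D+\varrho,\qquad\theta_1F_{a+\epsilon}+\varrho .$$
They are supported on $\mathcal P$ and do not depend on $\Lambda$. Fix $\Lambda$. We bound the distance between the laws of $\bar\mu_\Lambda$ under consecutive members.

1. By (B.3), the first step translates $g'$ by $v=v^{2H}[d]$. Differentiating the product density along the translation shows that this moves the law of $g'$ by at most $E|\sum_jv_j\psi'(g_j')|$. This is $\lesssim|v|\lesssim\tau\sqrt{mH}\le c$.

2. For the second step, condition on $g'$. Apply Proposition C.1 with $\rho_*=\rho^{g',2H}$, $\rho^g=\rho^{g,n}$ and $v_k=v^n[\iota_k]$. The $v_k$ are orthogonal and have bounded coordinates. Hence $\|EG\|_{\rm op}\lesssim n$ and $E\|G-EG\|_{\rm HS}^2\lesssim m^2n\le n^2$, so $\Gamma\lesssim n$. The distance is $\lesssim H^{-a}+\tau\sqrt{mH}\le H^{-a}+c$.

3. The third step costs $O(c)$, by Lemma C.2(iii).

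These bounds are uniform in $\Lambda$, so they also hold for the joint laws of $(\Lambda,\bar\mu_\Lambda)$. Therefore $R_n^{\rm ran}(m)\gtrsim\sqrt{H/n}\asymp(mn^{2a+1})^{-1/(4a+4)}$. $\square$

**Proof of Corollary 3.1.** Except for the claim about regression, everything follows by comparing the terms in Theorem 3.1 and using monotonicity in $m$. For the regression, take $\theta=1$. If $b<3/2$, Parseval's identity gives, as in the proof of Lemma C.1,
$$\operatorname{Var}\bar\mu(h)\lesssim n^{-1}\int\min(1,|hx|^4)|x|^{-2-2\alpha}dx\lesssim h^{2\alpha+1}/n .$$
If $\delta_0\ne a$, then (2.1) gives
$$|h^{-\alpha}\mu(h)-1|\lesssim h^{-\beta}+h^{-a}\int_{1/h}^\pi x^{\beta-a-1}dx\lesssim h^{-\lambda}.$$
The error of the truncated slope is at most a constant times $\sum_k|(w_kh)^{-\alpha}\bar\mu(w_kh)-1|$. Its mean is thus $O(\sqrt{h/n}+h^{-\lambda})$. $\square$

**Proof of Corollary 3.2.** The sampled densities of this class are $\theta(F_\alpha+\rho)$ with $\rho$ even and $0\le\rho\le C_0$. The upper bounds used only (2.1), which holds with $\beta=1+a$. In the lower bounds, take $\beta=1+a$ and add the constant $3c_1$ to every sampled density. Lemma C.2(iii) and Proposition C.1 still apply. For small $c$, the perturbation in each prior then lies in $[0,6c_1]$, and $6c_1/\theta_1\le C_0$. $\square$

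## C Auxiliary results

Lemmas C.1–C.3 are proved in Appendix D.

**Lemma C.1.** *If (2.1) holds with $\theta=1$, and $h\le n/4$, then $\operatorname{Var}\{4\bar\mu(h)-\bar\mu(2h)\}\lesssim h^{2\alpha+1}/n$.*

For a sequence $u$ on $\mathbb Z$, write $\hat u(x)=\sum_ju_je^{ijx}$, $\nabla u_j=u_j-u_{j-1}$ and $\Delta u_j=u_{j+1}-2u_j+u_{j-1}$. An *offset* is a real even sequence $r$ supported in $[-n,n]$, with $r(0)=0$. Put
$$\rho_r(x)=-\frac{\hat r(x)}{4\pi}=-\frac1{2\pi}\sum_{h\ge1}r(h)\cos(hx).$$
Then $\int|e^{ihx}-1|^2\rho_r\,dx=r(h)$. Thus adding $\rho_r$ to the sampled density adds $r$ to the MSD.

**Lemma C.2.** *There is $\epsilon_0>0$ such that, for integers $1\le H\le n$ and $0<\epsilon\le\epsilon_0$,*
$$\theta_1F_{a+\epsilon}=F_a+\rho_D+L .$$
*Here $\theta_1\to1$ as $\epsilon\log(2H)\to0$, and the following hold with $\tau=\epsilon H^a$.*

(i) *$D$ is an offset that vanishes for $|h|\ge H$, and $|D|\lesssim\tau$. If $a>1$, then $|\nabla D|\lesssim\tau/H$.*

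(ii) *$|\rho_D|\lesssim\tau F_a$ and $|\rho_D(x)|\lesssim\epsilon H^\beta|x|^{\beta-1-a}$.*

(iii) *If $F\ge F_a/2$ and $F+L$ are sampled densities, the corresponding laws of $(X(1),\dots,X(n))$ are at total variation distance $\lesssim\epsilon\sqrt{n/H}$.*

Let $I=\{1,\dots,n-1\}$ and $Y=(X(j+1)-X(j))_{j\in I}$. Vectors indexed by $I$ are extended by zero. The covariance matrix of $Y$ is
$$\Sigma(F)=\Big(\int e^{i(j-k)x}|e^{ix}-1|^2F(x)\,dx\Big)_{j,k\in I},$$
and we use this notation also for signed $F$. Put $\Sigma_a=\Sigma(F_a)$. Let $A_h$ be the symmetric matrix with $\bar\mu(h)=Y^TA_hY$. For an offset $r$,
$$\Sigma(\rho_r)y=\tfrac12\Delta(r*y)\big|_I,\qquad\operatorname{tr}\big(A_h\Sigma(\rho_r)\big)=r(h).\tag{C.1}$$

The correction $Q$ in the next lemma removes boundary terms that are too large at long lags when $a>1$.

**Lemma C.3.** *Let $\Lambda$ be a set of $m$ lags not exceeding $n/2$, let $r$ be an offset, and let $\ell\ge1$ be an integer. If $a>1$, assume $m\ell\le\sqrt n$. There is a matrix $Q=Q_\ell[r]$, equal to zero if $a\le1$, such that $B=\Sigma(\rho_r)-Q$ satisfies*
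$$\|\Sigma^{1/2}A_hB\Sigma^{-1/2}\|_{\rm HS}+|\operatorname{tr}(A_hB)-r(h)|\lesssim n^{-1/2}\|r\|_2,\qquad h\in\Lambda,$$
*and*
$$\|\Sigma^{-1/2}Q\Sigma^{-1/2}\|_{\rm HS}^2\lesssim m\big(\ell^{-1}\|r\|_2^2+\ell\|\nabla r\|_2^2\big),$$
*for every symmetric $\Sigma$ with $\Sigma_a/2\le\Sigma\le2\Sigma_a$.*

We now come to the main comparison. Fix $c_1=\min(c_0,C_0,\min F_a)/20$. Let $p$ be the probability density on $[-1,1]$ proportional to $(1-x^2)^{10}$, and let $\psi=-\log p$. Under $p$, both $\psi'$ and $\psi''$ have finite fourth moments, $E\psi'=0$, and $E\psi'^2=E\psi''$. Assume that
$$m\le H,\qquad m^2H^{2a+1}\le n,\qquad\epsilon=c\sqrt{H/n}.\tag{C.2}$$
These conditions imply $m\tau\le c$, $m\sqrt{H/n}\le1$ and $m^3/n\le H^{-2a}$. If $a>1$, they also imply $mH\le\sqrt n$.

For $\Lambda=\{h_1,\dots,h_m\}\subset[1,n/2]$, let $\iota_k$ be the indicator of $\{\pm h_k\}$, and let $d=\sum_kD(h_k)\iota_k$. The offsets $d$ and $D$ agree on $\Lambda$, so they give $\bar\mu_\Lambda$ the same mean. After mixing over a prior, they give it almost the same law.

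**Proposition C.1.** *Assume (C.2) with $c$ small enough. Let $\rho_*$ be even with $\|\rho_*\|_\infty\le4c_1$. Let $g\mapsto\rho^g$ be a linear map from $\mathbb R^J$ to even functions, with $\|\rho^g\|_\infty\le c_1$ on $[-1,1]^J$. Suppose that $\rho^{v_k}=\rho_{\iota_k}$ for some $v_1,\dots,v_m\in\mathbb R^J$. Let $g$ have independent coordinates with density $p$, and put*
$$G_{kl}=\sum_jv_{kj}v_{lj}\psi''(g_j),\qquad\Gamma=(E\|G\|_{\rm op}^2)^{1/2}.$$
*Let $P_t$ be the law of $\bar\mu_\Lambda$ under the random sampled density*
$$F_{t,g}=F_a+\rho_*+\rho^g+\rho_d+t\rho_{D-d},\qquad0\le t\le1 .$$
*Then*
$$d_{\rm TV}(P_0,P_1)\lesssim H^{-a}+\tau\big(m+\sqrt{mH\Gamma/n}\big).$$

*Proof.* As $t$ increases, we move $(g,Y)$ so that $\bar\mu_\Lambda$ stays fixed, and we bound the resulting change of density. The use of integration by parts with a smooth cutoff is standard in Malliavin calculus; see Bally and Caramellino (2014).

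By Lemma C.2, $F_a/2\le F_{t,g}\le2F_a$ for small $c$. So Lemma C.3 applies to $\Sigma=\Sigma(F_{t,g})$. Write $\tilde B=\Sigma^{-1/2}B\Sigma^{-1/2}$ for any matrix $B$, and $\xi=\Sigma^{-1/2}Y$. Given $g$, the vector $\xi$ is standard normal.

Write $U\prec x$ if $\|U\|_{L^j}\le C_jx$ for every $j$, uniformly in $t$ and in all indices. We repeatedly use the standard bound $\xi^TN\xi-\operatorname{tr}N\prec\|N\|_{\rm HS}$, conditionally on $g$.

*Step 1: vector fields.* For $1\le k\le m$, put
$$S_0=\Sigma(\rho_{D-d}),\quad Q_0=Q_H[D]-Q_1[d],\qquad S_k=\Sigma(\rho_{\iota_k}),\quad Q_k=Q_1[\iota_k],$$
and let $B_i=S_i-Q_i$ for $0\le i\le m$. These matrices do not depend on $(t,g)$.

We have $|\rho_{D-d}|+|\rho_{\iota_k}|\lesssim F_a$, $\|D\|_2\lesssim\tau\sqrt H$ and $\|d\|_2\lesssim\tau\sqrt m$. If $a>1$, we also have $\|\nabla D\|_2\lesssim\tau/\sqrt H$. With Lemma C.3, this gives
$$\|\tilde S_i\|_{\rm op}\lesssim1,\qquad\|\tilde Q_0\|_{\rm HS}\lesssim m\tau\le1,\qquad\|\tilde Q_k\|_{\rm HS}\lesssim\sqrt m .\tag{C.3}$$

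On functions of $(t,g,y)$, define
$$\mathcal D_0=\partial_t+\tfrac12(B_0\Sigma^{-1}y)\cdot\operatorname{grad}_y,\qquad\mathcal D_k=v_k\cdot\operatorname{grad}_g+\tfrac12(B_k\Sigma^{-1}y)\cdot\operatorname{grad}_y .$$
Then $\mathcal D_i\Sigma=S_i$. The logarithmic derivative of the Gaussian density in the covariance direction $S_i$ is $\frac12(\xi^T\tilde S_i\xi-\operatorname{tr}\tilde S_i)$. The divergence of $\frac12B_i\Sigma^{-1}y$ with respect to that density is $-\frac12(\xi^T\tilde B_i\xi-\operatorname{tr}\tilde B_i)$. Set
$$q_i=\tfrac12(\xi^T\tilde Q_i\xi-\operatorname{tr}\tilde Q_i),\qquad\sigma_k=-\sum_jv_{kj}\psi'(g_j).$$
Integration by parts then gives
$$\frac{d}{dt}E\Phi=E[\mathcal D_0\Phi+q_0\Phi],\qquad0=E[\mathcal D_k\Phi+(\sigma_k+q_k)\Phi].\tag{C.4}$$
The functions $\Phi$ used below are smooth, with derivatives of polynomial growth in $y$, up to at most one factor $\psi'(g_j)$ in each term. There are no boundary terms, because $p$ and $p'$ vanish at $\pm1$. By (C.3), $q_0\prec m\tau$ and $q_k\prec\sqrt m$.

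*Step 2: action on the MSD.* Let $T_l=y^TA_{h_l}y$ and $N_{il}=\Sigma^{1/2}A_{h_l}B_i\Sigma^{-1/2}$. Then
$$\mathcal D_iT_l=y^TA_{h_l}B_i\Sigma^{-1}y=\xi^TN_{il}\xi .$$
Define $e_l=\mathcal D_0T_l$, $M_{kl}=\mathcal D_kT_l-1_{\{k=l\}}$ and $\tau_1=\tau\sqrt{H/n}$. Since $D-d$ vanishes on $\Lambda$, Lemma C.3 yields
$$e_l\prec\tau_1,\qquad M_{kl}\prec n^{-1/2}.\tag{C.5}$$

Next, $\mathcal D_jy=\frac12\Sigma^{1/2}(\tilde S_j-\tilde Q_j)\xi$ and $\mathcal D_j(\Sigma^{-1}y)=-\frac12\Sigma^{-1/2}(\tilde S_j+\tilde Q_j)\xi$. Hence
$$\mathcal D_j\mathcal D_iT_l=\tfrac12\,\xi^T\big[(\tilde S_j-\tilde Q_j)^TN_{il}-N_{il}(\tilde S_j+\tilde Q_j)\big]\xi .$$
The terms containing $\tilde S_j$ cancel in the trace. By (C.3), both the trace and the Hilbert–Schmidt norm of the bracket are $O(\sqrt m\,\|N_{il}\|_{\rm HS})$. Thus, for $0\le j\le m$,
$$\mathcal D_je_l\prec\sqrt m\,\tau_1,\qquad\mathcal D_jM_{kl}\prec\sqrt{m/n}.\tag{C.6}$$

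*Step 3: exact compensation.* Let $\chi\in[0,1]$ be a fixed smooth function of $\|M\|_{\rm HS}^2$, equal to $1$ on $[0,1/8]$ and to $0$ on $[1/4,\infty)$. Put
$$z=-\chi\,(\mathrm{Id}+M^T)^{-1}e,\qquad Z=(\mathcal D_kz_l)_{1\le k,l\le m},\qquad q=(q_1,\dots,q_m).$$
By construction, $\chi\,\mathcal D_0T_l+\sum_kz_k\mathcal D_kT_l=0$ for every $l$.

On the support of $\chi$, the inverse has operator norm at most $2$. So $|z|\le2|e|$ and $|\mathcal D_kz|\lesssim|\mathcal D_ke|+|e|\,\|\mathcal D_kM\|_{\rm HS}$. From (C.5), (C.6) and $m^2\le n$, we obtain
$$|z|\prec\sqrt m\,\tau_1,\qquad\|Z\|_{\rm HS}\prec m^{3/2}\tau_1,\qquad|\operatorname{tr}Z|+|z\cdot q|\prec m^2\tau_1,\tag{C.7}$$
and
$$E(1-\chi)+E|\mathcal D_0\chi|\lesssim m^2/n+m^{3/2}n^{-1/2}\lesssim H^{-a}.\tag{C.8}$$

Let $\varphi\in C_c^\infty(\mathbb R^m)$ with $|\varphi|\le1$. Apply the first identity in (C.4) to $\chi\varphi(T)$ and the second to each $z_k\varphi(T)$, and add the results. The derivatives of $\varphi$ cancel, leaving
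$$\frac d{dt}E[\chi\varphi(T)]=E\big[\varphi(T)\,(\mathcal D_0\chi+\chi q_0+\operatorname{tr}Z+z\cdot q+z\cdot\sigma)\big].\tag{C.9}$$

*Step 4: the term $z\cdot\sigma$.* Apply the second identity in (C.4) to $z_k\,(z\cdot\sigma)$ and sum over $k$. Since $\mathcal D_k\sigma_l=-G_{kl}$,
$$E(z\cdot\sigma)^2=E[z^TGz]-E[(\operatorname{tr}Z+z\cdot q)(z\cdot\sigma)]-E[z^TZ\sigma].$$
Also $E|\sigma|^2=E\operatorname{tr}G\le m\Gamma$. By (C.7) and Hölder's inequality, the finite number $x=\|z\cdot\sigma\|_{L^2}$ satisfies
$$x^2\lesssim m\Gamma\tau_1^2+m^2\tau_1x+m^2\tau_1^2\sqrt{m\Gamma}.$$
Hence $x\lesssim\tau_1\sqrt{m\Gamma}+m^2\tau_1$.

Now integrate (C.9) over $t\in[0,1]$, and use (C.7), (C.8) and $m^2\tau_1\le m\tau$. This gives
$$\Big|\int\varphi\,dP_1-\int\varphi\,dP_0\Big|\lesssim H^{-a}+m\tau+\tau_1\sqrt{m\Gamma}.$$
Taking the supremum over $\varphi$ completes the proof. $\square$

## D Additional proofs

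**Proof of Lemma C.1.** Let $U_j=X(j+h)-X(j)$ and $V_j=U_{j+h}-U_j$. Then
$$V_j^2=2U_j^2+2U_{j+h}^2-\big(X(j+2h)-X(j)\big)^2 .$$
Let $\bar V$ be the average of $V_j^2$ over $1\le j\le n-2h$. The weights in each of the two resulting averages of $U^2$ differ from those in $\bar\mu(h)$ by $O(h/n)$ in $\ell^1$. Since $\|U_j^2\|_{L^2}\lesssim h^\alpha$,
$$\|4\bar\mu(h)-\bar\mu(2h)-\bar V\|_{L^2}\lesssim h^{\alpha+1}/n\le h^\alpha\sqrt{h/n}.$$
By Gaussianity and Parseval's identity,
$$\operatorname{Var}\bar V\lesssim\frac1n\sum_k(EV_0V_k)^2\lesssim\frac1n\int\min(1,|hx|^8)|x|^{-2-2\alpha}dx\lesssim\frac{h^{2\alpha+1}}n.\qquad\square$$

The other two lemmas need some facts about fractional Gaussian noise. Let
$$w(x)=|e^{ix}-1|^2F_a(x)\asymp|x|^{1-a},\qquad\|u\|_w^2=\int|\hat u|^2w\,dx.$$
Then $y^T\Sigma_ay=\|y\|_w^2$ for $y\in\mathbb R^I$. The indicator of $j$ consecutive integers has norm $j^{a/2}$, and in particular $\|u\|_w\le\|u\|_1$.

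Since $|1-a|<1$, $w$ is an $A_2$ weight. The Riesz projection is bounded on $L^2(w)$ for such weights (Hunt, Muckenhoupt and Wheeden 1973). Consequently,
$$\|u1_{[j,k]}\|_w\lesssim\|u\|_w\quad\text{for all }j\le k.\tag{D.1}$$

For any finitely supported complex sequence $u$, Parseval's identity and the Cauchy–Schwarz inequality give
$$(u|_I)^*\Sigma_a^{-1}(u|_I)=\sup_{0\neq y\in\mathbb C^I}\frac{|\langle u,y\rangle|^2}{\|y\|_w^2}\lesssim\int|\hat u(x)|^2|x|^{a-1}dx.\tag{D.2}$$
Let $W\sim N(0,\Sigma_a^{-1})$. The left side of (D.2) equals $E|\sum_ju_jW_j|^2$. For any matrix $B$,
$$\|\Sigma_a^{1/2}B\Sigma_a^{-1/2}\|_{\rm HS}^2=E\|BW\|_w^2,\qquad\|\Sigma_a^{-1/2}B\Sigma_a^{-1/2}\|_{\rm HS}^2=E(BW)^T\Sigma_a^{-1}BW.\tag{D.3}$$

Finally, we claim that
$$w(x)\,E|\hat W(x)|^2\lesssim n\,\{\min(1,n|x|)\}^{1-a}.\tag{D.4}$$
By (D.2), $E|\hat W(x)|^2\lesssim n\int k_n(x-y)|y|^{a-1}dy$, where $k_n(x)=n(1+n|x|)^{-2}$ and distances are taken on the circle. It suffices to bound this integral by a constant times $x_n^{a-1}$, where $x_n=|x|+1/n$.

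If $a\ge1$, use $|y|^{a-1}\le|x|^{a-1}+|x-y|^{a-1}$ and $a<2$. If $a<1$, the region $|y|\ge x_n/2$ contributes $O(x_n^{a-1})$. On its complement $k_n(x-y)\le4/(nx_n^2)$, so the contribution is $O(x_n^{a-2}/n)=O(x_n^{a-1})$. This proves (D.4).

**Proof of Lemma C.2.** Fix $0<\eta<\min(a,\beta,\frac12,1-\frac a2)$, with $\eta<a-1$ if $a>1$, and take $\epsilon_0=\eta/2$. Choose an even Schwartz probability density $\phi$ whose characteristic function $\Psi$ is supported in $[-1,1]$. By scaling,
$$\int_0^\infty\tfrac12u\phi(ux)\,\alpha u^{\alpha-1}du=\vartheta_\alpha\kappa_\alpha|x|^{-1-\alpha},$$
where $\vartheta_\alpha>0$ is continuous in $\alpha$. Put
$$\theta_1=H^{-\epsilon}\frac{\vartheta_{a+\epsilon}}{\vartheta_a},\qquad\omega(u)=\frac1{\vartheta_a}\frac d{du}\Big[u^a\big((u/H)^\epsilon-1\big)\Big].$$
Then $\int_0^H\omega\,du=0$ and $|\omega(u)|\lesssim\epsilon u^{a-1}\max(u/H,H/u)^\eta$.

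Let $f_D(x)$ and $f_L(x)$ be the integrals of $\frac12u\phi(ux)\omega(u)$ over $u\in(0,H)$ and $u\in(H,\infty)$, respectively. Their sum is $\theta_1\kappa_{a+\epsilon}|x|^{-1-a-\epsilon}-\kappa_a|x|^{-1-a}$. The bound on $\omega$ and the decay of $\phi$ give
$$|f_D(x)|\lesssim\epsilon H^{1+a}(1+H|x|)^{\eta-1-a},\qquad|f_L(x)|\lesssim\frac{\epsilon|x|^{-1-a}}{(H|x|)^{\eta}(1+H|x|)}.\tag{D.5}$$
Since $\eta<a$, the same bounds hold on $[-\pi,\pi]$ after folding modulo $2\pi$. Let $L$ be the folded $f_L$, and let
$$D(t)=\int_{\mathbb R}|e^{itx}-1|^2f_D(x)\,dx=\int_0^H\big(1-\Psi(t/u)\big)\omega(u)\,du .$$

Then $D(0)=0$, and $D(t)=\int_0^H\omega\,du=0$ for $|t|\ge H$. Moreover $|D|\le2\int_0^H|\omega|\,du\lesssim\tau$. If $a>1$, then $|D'|\lesssim\int_0^Hu^{-1}|\omega|\,du\lesssim\tau/H$. This proves (i).

The folded $f_D$ and $\rho_D$ have the same integrals against $1-\cos(hx)$ for all integers $h$. By the Riemann–Lebesgue lemma they coincide, which gives the stated decomposition. Part (ii) follows from (D.5) on increasing $\eta$ to $a$ or to $\beta$.

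For (iii), let $f=L/F_a$. For $y\in\mathbb R^I$,
$$|y^T\Sigma(L)W|\le\|y\|_w\Big(\int f^2w|\hat W|^2dx\Big)^{1/2}.$$
Hence (D.3)–(D.5) give
$$\|\Sigma_a^{-1/2}\Sigma(L)\Sigma_a^{-1/2}\|_{\rm HS}^2\le\int f^2w\,E|\hat W|^2dx\lesssim\epsilon^2\Big\{\frac nH+\Big(\frac nH\Big)^{2\eta}\Big\}\lesssim\frac{\epsilon^2n}H.$$
The two terms come from $|x|>1/n$ and $|x|\le1/n$. Replacing $\Sigma_a$ by $\Sigma(F)\ge\Sigma_a/2$ at most doubles the norm.

The total variation distance between the two Gaussian laws is at most twice that norm. This follows from Pinsker's inequality when the norm is at most $1/2$, and is trivial otherwise. The same calculation with $n$ increments in place of $n-1$ covers the whole path. $\square$

**Proof of Lemma C.3.** Replacing $\Sigma_a$ by $\Sigma$ changes the norms by at most a factor $2$, so take $\Sigma=\Sigma_a$. We have
$$(n-h)(A_hy)_i=\sum_{k=1\vee(i-h+1)}^{i\wedge(n-h)}(y_k+\dots+y_{k+h-1}).$$
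For $y=\Delta u|_I$, both sums telescope:
$$(n-h)(A_hy)_i=u_{(i+h)\wedge n}+u_{(i-h)\vee0}-u_{i\vee h}-u_{i\wedge(n-h)}.\tag{D.6}$$
As a function of $i\in I$, each term on the right is a shift of $u$ on one interval and a constant on another. By (D.1),
$$\|A_h(\Delta u|_I)\|_w\lesssim\frac1n\Big(\|u\|_w+n^{a/2}\sum_{j\in\{0,h,n-h,n\}}|u_j|\Big).\tag{D.7}$$

Let $U=r*W$, and note that $\|\hat r\|_\infty^2\le\|r\|_1^2\lesssim n\|r\|_2^2$. Splitting the integrals at $|x|=1/n$, we get from (D.4) and (D.2) that
$$E\|U\|_w^2\lesssim n\|r\|_2^2,\qquad EU_j^2\lesssim n^{\max(1-a,0)}\|r\|_2^2 .\tag{D.8}$$
If $a\le1$, take $Q=0$. The claims then follow from (C.1), (D.3), (D.7) and (D.8).

Now let $a>1$. Put $\mathcal S=\{0,n\}\cup\Lambda\cup(n-\Lambda)$ and $\zeta_j=(1-\operatorname{dist}(j,\mathcal S)/\ell)_+$. The sequence $\zeta$ has $O(m\ell)$ nonzero terms. With pointwise products, define
$$Qy=\tfrac12\Delta\big(\zeta\cdot(r*y)\big)\big|_I,\qquad\text{so that}\qquad BW=\tfrac12\Delta\big((1-\zeta)U\big)\big|_I .$$
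The sequence $(1-\zeta)U$ vanishes on $\mathcal S$, so the last sum in (D.7) is zero. Also,
$$E\|\zeta U\|_w^2\le E\|\zeta U\|_1^2\lesssim(m\ell)^2\|r\|_2^2\le n\|r\|_2^2 .$$
Together with (D.3), (D.7) and (D.8), this gives the first Hilbert–Schmidt bound.

To find the $i$th diagonal entry of $A_hQ$, apply (D.6) with $u_j=\frac12\zeta_jr(j-i)$. In each of the four terms, sum over $i$. The interval on which the index of $u$ is constant contributes at most $\|r\|_1$. The interval on which it is a shift of $i$ contributes $O(m\ell\|r\|_\infty)$. Hence $|\operatorname{tr}(A_hQ)|\lesssim n^{-1/2}\|r\|_2$, and (C.1) gives the trace bound.

Finally, $|e^{ix}-1|^2|x|^{a-1}$ is bounded. So (D.2) and (D.3) give
$$\|\Sigma_a^{-1/2}Q\Sigma_a^{-1/2}\|_{\rm HS}^2\lesssim E\|\nabla(\zeta U)\|_2^2 .$$
The sequence $\nabla(\zeta U)$ has $O(m\ell)$ nonzero terms, and $|\nabla(\zeta U)_j|\le|\nabla U_j|+|U_{j-1}|/\ell$. By (D.2), $E(\nabla U_j)^2\lesssim\|\nabla r\|_2^2$ and $EU_j^2\lesssim\|r\|_2^2$. The last claim follows. $\square$
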